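# On the Exact Separability of Classes Guaranteed by the Cross-Entropy Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much separation of the classes is guaranteed by the value of the cross-entropy loss. Following Das and Chaudhuri, we study the probability that a point is farther, in feature space, from a random point of another class than from a random point of its own class, and we take the Softmax weights to be Gaussian. The features may depend on these weights arbitrarily, subject to a bound $d$ on their rank and a polynomial bound on their norm. Consider $C$ balanced classes, a loss value $L$ and any fixed factor larger than one. Our main result is that the worst-case probability with which the inter-class distance exceeds the intra-class distance by this factor is asymptotically

$$1-\min\Big\{1,\ \frac{L}{\log C-\frac d2\log d}\Big\}^2,$$

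provided that $C$ exceeds both $d^{d/2}$ and the width by a fixed power. When $C^{1/d}=o(\sqrt d)$, the worst-case probability tends to zero, even for an exponentially small loss. For the factor one, we determine the failure probability up to a factor of two. The guarantee requires no optimality of the network and applies to test data. For arbitrary weights we give a non-asymptotic bound. We also show that $\log C\gg d$ is necessary, and for suitable weights sufficient, for a vanishing loss to force the classes to collapse.

## 1 Introduction

Networks trained for classification are routinely used to compare inputs. One discards the final Softmax layer and declares two inputs similar when their features are close. The cross-entropy loss, however, only asks that the correct class receive a large score. Unlike Fisher's discriminant or the SVM objective, it contains no distance. Many modified losses have therefore been designed to encourage intra-class compactness and inter-class separability [13, 14]. It is natural to ask what the unmodified loss already guarantees.

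Das and Chaudhuri [6] made this question quantitative. They sought a lower bound, as a function of the loss value, on the probability that an inter-class distance exceeds an intra-class distance. Their bound rests on three hypotheses: a fitted distribution for the per-sample loss, proportionality of the wrong-class probabilities within each class, and Gaussian weights. Their proof also holds the distance vectors fixed while the weights vary, although learnt features depend on the weights.

Most later theory concerns neural collapse [18]. It studies global minimizers with unconstrained features [15], including the case of many classes [11], and global minimizers of deep residual networks and transformers [19]. Pan and Cao [17] obtain bounds in terms of the loss value, when it is close to the smallest value permitted by the norms of the weights and features. All these results concern exact or approximate minimizers of a training objective, and the collapse they describe need not extend to test data [10].

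In this work, we keep only the Gaussian hypothesis of [6], allow the features to depend on the weights, and find the worst case. **Theorem 1** bounds the intra-class distance through a smoothness statistic of the weights. **Theorem 2** bounds the probability that the inter-class distance is small. **Theorem 3** combines the two into a lower bound on the probability of separation. These three results hold for every weight matrix. In **Theorem 4** (our main result), we show that for Gaussian weights this bound is asymptotically exact, and that it has a threshold at $C\approx d^{d/2}$. Finally, **Theorem 5** determines how far the threshold can be lowered by choosing other weights.

Several ideas come from optimal transport. The decision regions of a Softmax layer form a power diagram [1], and Brenier's theorem [2] suggests that the cells should shrink as the weight vectors fill out a density. The closest quantitative result is due to Mérigot, Santambrogio and Sarrazin [16]. They bound the sum of the diameters of power cells with separated sites. For random sites they deduce a mean squared cell radius of order $C^{-1/(2d-1)}$, with a dimension-dependent constant. Related bounds on subdifferentials appear in [3]. For Gaussian sites, our smoothing argument gives the rate $\sqrt d\,C^{-1/(d+2)}$ with an absolute constant, and it allows a positive loss. Theorem 2 uses Minty's change of variables, in the spirit of [4]. Our worst-case networks use a maximum of many random linear functions, as in the random energy model [8] and Nazarov's polytopes [20].

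## 2 Problem Description and Preliminaries

Consider $C\ge2$ classes, indexed by $[C]$, and a label $Y$ that is uniform on $[C]$. A network maps the input to a feature vector $X\in\mathbb R^n$. Its last layer has a $C\times n$ weight matrix $A$ with rows $a_c$, and biases $b_c$. The law of $(X,Y)$ may come from a training set, a test set or a population. The cross-entropy loss is $L=\mathbb E\,\ell(X,Y)$, where

$$\ell(x,c)=f(x)-\langle a_c,x\rangle-b_c\ge0,\qquad f(x)=\log\sum_{j}e^{\langle a_j,x\rangle+b_j}.$$

For a given $A$, we call any choice of the biases and of the law of $(X,Y)$ a *network*. The networks constructed for Theorem 4 have finitely many feature vectors. After a translation, a wide enough ReLU architecture can assign these to any distinct inputs.

Draw $Y'$ uniformly from the classes other than $Y$. Then draw, independently, $X_1,X_2$ from class $Y$ and $X_3$ from class $Y'$. For $\gamma\ge1$, define

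$$D_{\rm intra}=\|X_1-X_2\|,\qquad D_{\rm inter}=\|X_1-X_3\|,\qquad P_\gamma=\mathbb P\big(D_{\rm inter}^2>\gamma D_{\rm intra}^2\big).$$

This is the probability studied in [6], averaged over pairs of classes.

A network has *rank at most $d$ and radius at most $B$* if $X$ lies in a ball of radius $B$ within a $d$-dimensional affine subspace. The choice $d=n$ is always allowed. Write the subspace as $x_0+U\mathbb R^d$, where $U$ has orthonormal columns. Replacing $X$ by $U^T(X-x_0)$, $a_c$ by $w_c=U^Ta_c$, and $b_c$ by $b_c+\langle a_c,x_0\rangle$ changes neither losses nor distances. We therefore work in $\mathbb R^d$ with the weight vectors $w_c$.

We need two statistics of the weights. The first is any $v>0$ with $\frac1C\sum_c\|w_c\|^2\le v^2$. For the second, let $\nu_\sigma$ be the density of $\mathcal N(0,\sigma^2I_d)$, and put

$$\rho_\sigma(z)=\frac1C\sum_c\nu_\sigma(z-w_c),\qquad \tau(\sigma)=\int_{\mathbb R^d}\|\nabla\rho_\sigma(z)\|\,dz .$$

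Throughout, $G$ is a standard Gaussian vector in $\mathbb R^d$, independent of the labels and features. Balls are closed and logarithms are natural unless indicated.

**Lemma 1.** *The function $\tau$ is non-increasing. For every convex $R$-Lipschitz function $g$ on $\mathbb R^d$,*

$$\mathbb E\,g(w_Y+\sigma G)-\mathbb E\,g(w_Y)\le R\sigma^2\tau(\sigma).$$

**Proof**: Increasing $\sigma$ convolves $\nabla\rho_\sigma$ with a probability density, which cannot increase its $L^1$ norm.

Let $Z=w_Y+\sigma G$ and $\widehat w=\mathbb E[w_Y\mid Z]$. Differentiating $\rho_\sigma$ gives Tweedie's formula [9], namely $\widehat w=Z+\sigma^2\nabla\rho_\sigma(Z)/\rho_\sigma(Z)$. Since $Z$ has density $\rho_\sigma$, we get $\mathbb E\|Z-\widehat w\|=\sigma^2\tau(\sigma)$. Hence $\mathbb Eg(Z)\le\mathbb Eg(\widehat w)+R\sigma^2\tau(\sigma)$. Finally, $\mathbb Eg(\widehat w)\le\mathbb Eg(w_Y)$ by Jensen's inequality. ∎

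## 3 Main Results

All proofs are given in Section 6. We begin with the intra-class distance.

**Theorem 1.** *Let $S$ be an event determined by $(Y,X_1,X_2)$ on which $X_1$ and $X_2$ lie in a fixed ball of radius $R$. Put $\bar\ell=\frac12(\ell(X_1,Y)+\ell(X_2,Y))$. For every $\sigma>0$,*

$$\mathbb E[D_{\rm intra}\mathbf 1_S]\le\sqrt{2\pi}\,\Big(R\sigma\tau(\sigma)+\frac{\mathbb E[\bar\ell\,\mathbf 1_S]}{\sigma}\Big).$$

If all features lie in the ball, this reads $\mathbb ED_{\rm intra}\le\sqrt{2\pi}\,(R\sigma\tau(\sigma)+L/\sigma)$. So when $\sigma\tau(\sigma)$ is small, the classes of any low-loss network are small on average compared with the ball.

Next, we turn to the inter-class distance.

**Theorem 2.** *For $r>0$ and $\kappa\in(0,1)$, let*

$$\Lambda(r,\kappa)=\log(\kappa C)-\frac d2\log\Big(e+\frac{2e\,vr}{d\sqrt\kappa}\Big).$$

*If $\Lambda(r,\kappa)>0$, then*

$$\mathbb P(D_{\rm inter}\le r)\le\Big(\frac{L}{\Lambda(r,\kappa)}\Big)^2+2\kappa+\frac1C .$$

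Points in a crowded region of radius $r$ pay an average loss of at least $\Lambda(r,\kappa)$. Such regions therefore hold at most a fraction $L/\Lambda(r,\kappa)$ of the data. The square appears because both $X_1$ and $X_3$ have to lie there.

Different parts of the feature space may have very different scales. The next theorem compares the two distances by applying Theorem 1 at every scale.

**Theorem 3.** *Consider a network of radius at most $B$. Let $\gamma\ge1$, $\kappa\in(0,1)$, $\sigma>0$ and $\tau\ge\tau(\sigma)$, and put $r_*=\gamma\tau(1+L)/\kappa^3$. If $\Lambda(r_*,\kappa)>0$, then*

$$1-P_\gamma\le\Big(\frac{L}{\Lambda(r_*,\kappa)}\Big)^2+37\kappa+\frac{16\sqrt\gamma\,\sigma\tau}{\kappa}\log_2\Big(1+\frac{4B}{\tau}\Big)+\frac1C .$$

So far the weights have been arbitrary. To evaluate $v$ and $\tau$, we use the Gaussian model of [6] in a form that treats all classes alike. (In [6], the hypothesis is placed on the differences $a_j-a_c$ for a fixed $c$.)

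**Assumption 1.** *The entries of $A$ are independent standard Gaussian variables.*

The unit variance only fixes the scale of the features. The biases, the features and the subspace containing them may all be chosen after seeing $A$.

**Corollary 1.** *Under Assumption 1, suppose that*

$$\sigma_*=\max\Big\{3C^{-1/(d+2)},\ 4\sqrt{nd\log C/C}\Big\}\le1 .$$

*With probability at least $1-1/C$ over $A$, every network of rank at most $d$ and radius at most $B$ satisfies*

$$1-P_\gamma\le\Big(\frac L{\Lambda_\kappa}\Big)^2+37\kappa+\frac{64\sqrt{\gamma d}\,\sigma_*\log_2(1+B)}{\kappa}+\frac1C$$

*for all $\gamma\ge1$ and $\kappa\in(0,1)$ for which $\Lambda_\kappa=\log(\kappa C)-\frac d2\log\big(68\gamma(1+L)\kappa^{-7/2}\big)$ is positive.*

We now ask for the best possible guarantee. Fix any $p\ge3$ and put $B=(dC^{1/d})^p$. This is polynomial in $\sqrt d\,C^{2/d}$, the order of the radius needed for a bounded loss when $C^{1/d}$ is large (see Lemma 2). Define

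$$P^*(\gamma,L)=\inf\big\{P_\gamma:\ \text{networks of rank}\le d,\ \text{radius}\le B,\ \text{loss}\le L\big\},$$

with $\inf\emptyset=1$. This is a function of $A$. In the next theorem, $(n,d,C,L)$ runs through any sequence with $d\le n$, and $o(1)$ denotes a term tending to zero in probability over $A$.

**Theorem 4.** *Fix $\gamma>1$ and $\delta>0$, and let Assumption 1 hold.*

*(a) If $C\to\infty$, $C\ge d^{(1/2+\delta)d}$ and $C\ge n^{1+\delta}$, then*

$$P^*(\gamma,L)=1-F+o(1),\qquad\text{where } F=\min\Big\{1,\ \frac{L}{\log C-\frac d2\log d}\Big\}^2 .$$

*(b) If $C^{1/d}/\sqrt d\to0$ and $L\ge e^{-d}$, then $P^*(\gamma,L)=o(1)$. In this case put $F=1$.*

*(c) In both cases,*

$$F/2-o(1)\le1-P^*(1,L)\le F+o(1).$$

*If in case (a) we also have $d\log d=o(\log C)$, then $1-P^*(1,L)=F+o(1)$.*

Thus, above the threshold, every admissible network with $L=o(\log C)$ separates almost all triples by any fixed factor. Below it, a network can have loss $e^{-d}$ while its intra-class and inter-class distances are essentially equal.

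We finally ask whether other weights can do better than Gaussian ones.

**Theorem 5.** *(a) For any distinct $w_1,\dots,w_C\in\mathbb R^d$ and any $L>0$, there is a network with loss at most $L$ whose features are uniform on a ball of some radius $R$, and for which*

$$\mathbb ED_{\rm intra}\ge\tfrac12RC^{-1/d}.$$

*(b) There is an absolute constant $K$ with the following property. If $C=2^T$ for an integer $T\ge2d$, there are distinct weight vectors with $\frac1C\sum_c\|w_c\|^2=d$ for which every network of radius at most $R$ and loss $L$ satisfies*

$$\mathbb ED_{\rm intra}\le K\big(R\sqrt{d/T}+L\sqrt T\big).$$

So no choice of weights makes a vanishing loss force $\mathbb ED_{\rm intra}=o(R)$ unless $\log C/d\to\infty$, and suitable weights need nothing more. In the weights of part (b), each class vector is a sum of $T$ signed attribute vectors.

**Role of the data and the architecture**: The data enter the bounds only through $C$, $L$ and the balance of the classes. The earlier layers enter only through the width, rank and radius of the features. Assumption 1 is exact for a frozen random last layer, and is only a model for a trained one. Theorems 1–3 apply to trained weights as they stand, since $v$ and $\tau(\sigma)$ are determined by the vectors $w_c$.

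## 4 Examples

We illustrate the results with three examples. No new experiments are reported.

**Standard architectures**: The regime is governed by $\sqrt d\,C^{-1/d}$. The networks of [6] have $(n,C)=(512,10)$, $(128,10)$ and $(80,20)$. With $d=n$, this quantity is about $22.5$, $11.1$ and $8.6$, respectively. For a three-dimensional bottleneck with $10^6$ classes it is about $0.017$. Theorem 4 is asymptotic, so these numbers only indicate the side of the threshold. They suggest that the separation measured in [6] comes from the training procedure and is not implied by the loss value.

**Confidence and separability**: Part (a) of Theorem 4 gives $P_\gamma\to1$ when $L=\sqrt{\log C}$. The geometric mean of the probability assigned to the true class, which is $e^{-L}$, then tends to zero. In part (b) this mean tends to one, and separation still fails.

**Unbounded features**: Some bound on the radius is necessary. Take $d=1$ and $w_1<\dots<w_C$. The biases can make the decision regions any consecutive intervals. We may therefore let class $c$ be uniform on $\{3^{cm+i}:0\le i<m\}$, with every point correctly classified. Multiplying the features and biases by a large constant makes the loss arbitrarily small. If $X_3<X_1<X_2$, then $D_{\rm intra}\ge2X_1>D_{\rm inter}$. This has probability $\frac14(1-\frac1m)$ for every $C$.

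## 5 Conclusions

We have found the separability that the cross-entropy loss value guarantees when the Softmax weights are Gaussian. The guarantee begins at about $d^{d/2}$ classes, and beyond that point the worst-case failure probability is quadratic in the loss. Two cases remain open. We do not describe the window in which $\log C\sim\frac d2\log d$ and part (b) does not apply. Also, for $\gamma=1$ and $\log C=O(d\log d)$, our bounds on the failure probability differ by a factor of two. It would also be useful to know how $\tau(\sigma)$ evolves when the last layer is trained.

## 6 Supplementary Material

We write $\mu$ for the law of $X$. We say that a triple *fails* if $D_{\rm inter}^2\le\gamma D_{\rm intra}^2$.

### 6.1 Proof of Theorem 1

A translation of the features can be absorbed into the biases, so we may centre the ball at the origin. Define

$$g(w)=\max_{\|x\|\le R}\big(\langle w,x\rangle-f(x)\big).$$

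This function is convex and $R$-Lipschitz. Since $\ell\ge0$, we have $g(w_c)\le-b_c$ for every $c$.

Condition on $(Y,X_1,X_2)$. Let $X_*=X_1$ if $\langle G,X_1-X_2\rangle\ge0$, and $X_*=X_2$ otherwise. On $S$, the point $X_*$ lies in the ball, so

$$g(w_Y+\sigma G)\ge-b_Y-\ell(X_*,Y)+\sigma\langle G,X_*\rangle\ge g(w_Y)-\ell(X_*,Y)+\sigma\langle G,X_*\rangle .$$

By the symmetry of $G$, we have $\mathbb E_G\,\ell(X_*,Y)=\bar\ell$ and

$$\mathbb E_G\langle G,X_*\rangle=\tfrac12\mathbb E_G|\langle G,X_1-X_2\rangle|=D_{\rm intra}/\sqrt{2\pi}.$$

Outside $S$, Jensen's inequality gives $\mathbb E_G\,g(w_Y+\sigma G)\ge g(w_Y)$. Taking expectations and using Lemma 1,

$$\frac{\sigma}{\sqrt{2\pi}}\mathbb E[D_{\rm intra}\mathbf 1_S]-\mathbb E[\bar\ell\,\mathbf 1_S]\le\mathbb Eg(w_Y+\sigma G)-\mathbb Eg(w_Y)\le R\sigma^2\tau(\sigma).$$

This proves Theorem 1. ∎

### 6.2 Proof of Theorem 2

We use the following lemma, which is proved at the end of this subsection. Here $H$ denotes Shannon entropy.

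**Lemma 2.** *Let $V,r>0$. Let $(X,Y)$ have any law, with $Y$ not necessarily uniform, such that $X$ lies in a ball of radius $r$ and $\mathbb E\|w_Y\|^2\le V^2$. Then*

$$\mathbb E\,\ell(X,Y)\ge H(Y)-\frac d2\log\Big(e+\frac{2eVr}{d}\Big).$$

Start with the set $\mathcal R=\mathbb R^d$. As long as some ball of radius $r$ meets $\mathcal R$ in a set of $\mu$-mass at least $\kappa$, remove that set from $\mathcal R$. The process stops after at most $1/\kappa$ steps. Let $S_1,S_2,\dots$ be the disjoint sets removed.

Conditionally on $X\in S_i$, each label has probability at most $1/(\kappa C)$, so the label has entropy at least $\log(\kappa C)$. The conditional mean of $\|w_Y\|^2$ is at most $v^2/\kappa$. Lemma 2 gives $\mathbb E[\ell(X,Y)\mid X\in S_i]\ge\Lambda(r,\kappa)$. Since $\ell\ge0$, it follows that

$$\mu\Big(\bigcup_iS_i\Big)\le\frac L{\Lambda(r,\kappa)}.$$

Let $X,X'$ be independent with law $\mu$. Every ball of radius $r$ meets the final set $\mathcal R$ in mass less than $\kappa$. Hence $\mathbb P(X'\in\mathcal R,\ \|X-X'\|\le r)\le\kappa$, and the same holds with $X$ and $X'$ exchanged. Therefore

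$$\mathbb P(\|X-X'\|\le r)\le\big(L/\Lambda(r,\kappa)\big)^2+2\kappa .$$

The pair $(X_1,X_3)$ is distributed as $(X,X')$ conditioned on the labels being different, an event of probability $1-1/C$. This conditioning changes probabilities by at most $1/C$, which proves Theorem 2. ∎

**Proof of Lemma 2**: Centre the ball at the origin. Put $t=V/r$, $Q=w_Y+tX$ and $Z=Q+\sqrt{2t}\,G$. Then $\mathbb E\|Q\|^2\le4V^2$. The data processing inequality and the capacity bound for the Gaussian channel [5] give

$$H(Y)-H(Y\mid Z)\le I(Q;Z)\le\frac d2\log\Big(1+\frac{4V^2}{2td}\Big)=\frac d2\log\Big(1+\frac{2Vr}d\Big).\tag{1}$$

Draw $\widetilde Y$ from the conditional law of $Y$ given $Z$, conditionally independently of $(X,Y)$. Since $e^{-\ell(X,\cdot)}$ is a probability vector, Gibbs' inequality gives

$$\mathbb E\,\ell(X,\widetilde Y)\ge H(Y\mid Z).\tag{2}$$

Let $\alpha=w_Y-\mathbb E[w_Y\mid Z]$ and $\beta=X-\mathbb E[X\mid Z]$. The labels $Y$ and $\widetilde Y$ have the same law, so the biases cancel and

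$$\mathbb E\,\ell(X,\widetilde Y)-\mathbb E\,\ell(X,Y)=\mathbb E\langle w_Y-w_{\widetilde Y},X\rangle=\mathbb E\langle\alpha,\beta\rangle\le\frac{\mathbb E\|\alpha+t\beta\|^2}{4t}.$$

Now $\alpha+t\beta=Q-\mathbb E[Q\mid Z]$, whose mean squared norm is at most $\mathbb E\|Q-Z\|^2=2td$. So the last expression is at most $d/2$. Combining this with (1) and (2) proves the lemma. ∎

### 6.3 Proof of Theorem 3

Put

$$s=\frac{\kappa^2}{\sqrt\gamma\,\tau},\qquad r_k=2^k\,\frac{1+L}{s\kappa},\qquad\sigma_k=\max\{\sigma,2^{-k}s\}\qquad(k\ge0).$$

Then $\sqrt\gamma\,r_0=r_*$. A failing triple with $D_{\rm intra}\le r_0$ has $D_{\rm inter}\le r_*$, and Theorem 2 bounds the probability of this.

Otherwise $r_k<D_{\rm intra}\le2r_k$ for exactly one $k$. Since $D_{\rm intra}\le2B$ and $r_0\ge\tau$, at most $M=\log_2(1+4B/\tau)$ values of $k$ can occur. Call $x$ *$k$-heavy* if the ball of radius $2\sqrt\gamma\,r_k$ around $x$ has $\mu$-mass greater than $\kappa$. Consider the disjoint events

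$$S_k=\{r_k<D_{\rm intra}\le2r_k,\ X_1\text{ is }k\text{-heavy}\}.$$

Given $(Y,X_1,X_2)$, the law of $X_3$ is bounded by $\frac C{C-1}\mu\le2\mu$. So the failing triples with $D_{\rm intra}>r_0$ that lie outside $\bigcup_kS_k$ have probability at most $2\kappa$.

To bound $\mathbb P(S_k)$, choose a maximal set of $k$-heavy points with mutual distances greater than $4\sqrt\gamma\,r_k$. Their balls of radius $2\sqrt\gamma\,r_k$ are disjoint, so there are at most $1/\kappa$ of them. Every $k$-heavy point is within $4\sqrt\gamma\,r_k$ of one of them. Hence $S_k$ splits into at most $1/\kappa$ events, on each of which $X_1$ and $X_2$ lie in a fixed ball of radius $6\sqrt\gamma\,r_k$.

Apply Theorem 1 to each of these events with parameter $\sigma_k$. Since $\tau(\sigma_k)\le\tau$ by Lemma 1, we obtain

$$r_k\,\mathbb P(S_k)\le\sqrt{2\pi}\Big(\frac{6\sqrt\gamma\,r_k\sigma_k\tau}{\kappa}+\frac{\mathbb E[\bar\ell\,\mathbf 1_{S_k}]}{\sigma_k}\Big).$$

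We have $\sigma_kr_k\ge(1+L)/\kappa$ and $\sum_k\mathbb E[\bar\ell\,\mathbf 1_{S_k}]\le L$. The sum of $\sigma_k$ over the values of $k$ that occur is at most $M\sigma+2s$. Dividing by $r_k$ and summing,

$$\sum_k\mathbb P(S_k)\le\sqrt{2\pi}\Big(\frac{6\sqrt\gamma\,\sigma\tau M}{\kappa}+12\kappa+\kappa\Big)\le\frac{16\sqrt\gamma\,\sigma\tau M}{\kappa}+33\kappa .$$

Adding the three contributions proves Theorem 3. ∎

### 6.4 Proof of Corollary 1

Write $\sigma=\sigma_*$, and let $\tau_U$ be the value of $\tau(\sigma)$ for the vectors $w_c=U^Ta_c$. We show that, with probability at least $1-1/C$, one may take $v=3\sqrt d$ and $\tau=4\sqrt d$ for all $U$ at once. Substituting these values into Theorem 3 and using $25e<68$ gives the corollary. Note that $\sigma\le1$ forces $C\ge27$ and $n\le C$.

*The statistic $v$.* The bound $\mathbb P(\|A\|_{\rm op}>\sqrt C+\sqrt n+t)\le e^{-t^2/2}$ of [7] gives $\|A\|_{\rm op}\le3\sqrt C$, except with probability $e^{-C/2}$. On this event, $\frac1C\|AU\|_F^2\le9d$ for every $U$.

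*The mean of $\tau_U$.* For fixed $U$, the $w_c$ are independent standard Gaussian vectors. Put $s^2=1+\sigma^2\le2$. Then $\mathbb E\nabla\rho_\sigma=\nabla\nu_s$, which has $L^1$ norm at most $\sqrt d$. The inequality $ue^{-u/2}\le1$ gives

$$\|\nabla\nu_\sigma(y)\|^2\le\sigma^{-2}(2\pi\sigma^2)^{-d/2}\nu_\sigma(y).$$

By independence,

$$\mathbb E\|\nabla\rho_\sigma(z)-\nabla\nu_s(z)\|^2\le C^{-1}\sigma^{-2}(2\pi\sigma^2)^{-d/2}\nu_s(z).$$

Take square roots and integrate, using $\int\sqrt{\nu_s}=(8\pi s^2)^{d/4}$ and $\sigma\ge3C^{-1/(d+2)}$. This yields

$$\mathbb E\,\tau_U\le\sqrt d+\Big(\frac{8^{d/2}}{C\sigma^{d+2}}\Big)^{1/2}\le2\sqrt d .$$

*Concentration.* Changing one row of $A$ changes $\tau_U$ by at most $2\sqrt d/(\sigma C)$. McDiarmid's inequality gives

$$\mathbb P(\tau_U>3\sqrt d)\le e^{-C\sigma^2/2}\le C^{-8nd}.$$

*Uniformity in $U$.* For a unit vector $u$, we have $\mathbb E\|(GG^T-I)u\|^2=d+1\le2d$. Hence $\int\|\nabla^2\nu_\sigma\,u\|\le\sqrt{2d}/\sigma^2$, and translating $\nabla\nu_\sigma$ by $y$ changes it in $L^1$ by at most $\sqrt{2d}\,\|y\|/\sigma^2$. When $\|A\|_{\rm op}\le3\sqrt C$, it follows that

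$$|\tau_U-\tau_{U'}|\le\frac{\sqrt{2d}}{\sigma^2}\cdot\frac{\|A(U-U')\|_F}{\sqrt C}\le\frac{3\sqrt{2d}}{\sigma^2}\|U-U'\|_F .$$

The matrices $U$ have Frobenius norm $\sqrt d$. By comparing volumes, they contain a $(\sigma^2/5)$-net of size at most $(1+10\sqrt d/\sigma^2)^{nd}\le C^{nd}$. Except with probability $C^{-7}$, we have $\tau_U\le3\sqrt d$ on the net, and then $\tau_U\le4\sqrt d$ for every $U$. Finally, $e^{-C/2}+C^{-7}\le1/C$. ∎

### 6.5 Proof of Theorem 4

Put $\Lambda_0=\log C-\frac d2\log d$. By passing to subsequences, we may assume that $F$ converges and that $d$ is either bounded or tends to infinity. In case (b), $d\to\infty$. In case (a),

$$\Lambda_0\ge\frac{2\delta}{1+2\delta}\log C\qquad\text{and}\qquad d=o(\log C).\tag{3}$$

**Step 1: the guarantee.** We show that $1-P^*(\gamma,L)\le F+o(1)$ for every fixed $\gamma\ge1$. This is trivial when $F=1$, so assume case (a) with $L<\Lambda_0$. Fix $\kappa$ and apply Corollary 1. Since $\log C/d\to\infty$,

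$$\frac d2\log(1+\log C)=\frac d2\log d+\frac d2\log\frac{1+\log C}{d}=\frac d2\log d+o(\log C).$$

By (3), we get $\Lambda_\kappa\ge(1-o(1))\Lambda_0$, uniformly over networks of loss at most $L$.

Let $q=C^{1/(d+2)}$. Then $q\to\infty$ and $\log(1+B)=O(\log q)$. Moreover, $\sqrt d\le q^{1/(1+\delta)}$ eventually. This is clear for bounded $d$, and follows from $C\ge d^{(1/2+\delta)d}$ when $d\to\infty$. Using also $n\le C^{1/(1+\delta)}$, we obtain

$$\sqrt d\,\sigma_*\log(1+B)=O\Big(q^{-\frac\delta{1+\delta}}\log q+C^{-\frac{\delta}{2+2\delta}}(\log C)^{5/2}\Big)\to0 .$$

In particular $\sigma_*\le1$ eventually. Hence $1-P^*(\gamma,L)\le F+37\kappa+o(1)$, and $\kappa$ is arbitrary.

The remaining steps construct networks that match this bound. They use the following lemma, which is proved at the end of this subsection.

**Lemma 3.** *Let $\eta\in(0,1)$ and $m=\lceil1/\eta\rceil$. There is a constant $K_\eta$ such that, for all large $d$, there are vectors $u_1,\dots,u_N\in\mathbb R^d$ with the following properties.*

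*(i) $|\langle u_i,u_j\rangle-\mathbf 1_{i=j}|\le\eta$ for all $i,j$.*

*(ii) Put $h(w)=\max_i\langle u_i,w\rangle$, and call $i$ active for $w$ if $\langle u_i,w\rangle\ge h(w)-K_\eta/\sqrt d$. A standard Gaussian $w$ has at least $m$ active indices with probability at least $1-\eta$.*

**Step 2: the construction.** In case (b), let $\theta=1$. In case (a), there is nothing more to prove if $F\to0$, and otherwise we fix $0<\theta<\lim\sqrt F$. We place the features in the first $d$ coordinates, so that the $w_c$ are independent standard Gaussian vectors. Let $\mathcal M$ consist of the $\lceil\theta C\rceil$ classes with the smallest $\|w_c\|$. These are the classes that will not be separated.

In Steps 2–4 we assume $d\to\infty$. Fix $\eta$, take the vectors of Lemma 3, and set

$$\lambda=d,\qquad\lambda'=C^{2/d},\qquad R=d^{3/2}/\eta .$$

Let $s_0=\max_{c\in\mathcal M}\|w_c\|^2$. Let $\pi(y)$ be the fraction of $c\in\mathcal M$ with $h(w_c)\le y$. Define the convex functions

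$$k(s)=\tfrac12\big(\lambda s+\lambda'(s-s_0)_+\big),\qquad\psi(z)=R\int_0^z\big(1+\sqrt\eta\,\pi(y)\big)\,dy .$$

Put $\lambda_c=\lambda$ for $c\in\mathcal M$, and $\lambda_c=\lambda+\lambda'$ otherwise. Put $\pi_c=\pi(h(w_c))$ and $R_c=R(1+\sqrt\eta\,\pi_c)\in[R,2R]$. Then $\lambda_c/2$ is a subgradient of $k$ at $\|w_c\|^2$, and $R_c$ is a subgradient of $\psi$ at $h(w_c)$.

Let $J_c$ be a set of $m$ indices active for $w_c$ if there are that many, and a single maximizing index otherwise. The network is

$$b_c=-k(\|w_c\|^2)-\psi(h(w_c)),\qquad\text{class }c\text{ uniform on }\{\lambda_cw_c+R_cu_i:i\in J_c\}.$$

Gaussian concentration and a union bound show that, with probability tending to one,

$$\max_c\|w_c\|\le\sqrt d+2\sqrt{d+\log C}\le3\sqrt d\,C^{1/(2d)}.$$

All features then have norm at most $(9/\eta)(dC^{1/d})^{5/2}$, which is eventually less than $B$.

**Step 3: the loss.** Let $x=\lambda_cw_c+R_cu_i$ with $i\in J_c$, and let $j\ne c$. The subgradient inequality for $k$ gives

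$$\lambda_c\langle w_j-w_c,w_c\rangle-k(\|w_j\|^2)+k(\|w_c\|^2)\le-\frac{\lambda_c}2\|w_j-w_c\|^2 .$$

Since $i$ is active for $w_c$, we have $\langle w_j-w_c,u_i\rangle\le h(w_j)-h(w_c)+K_\eta/\sqrt d$. The subgradient inequality for $\psi$ then gives

$$R_c\langle w_j-w_c,u_i\rangle-\psi(h(w_j))+\psi(h(w_c))\le R_cK_\eta/\sqrt d\le K'd,$$

where $K'=2K_\eta/\eta$. The two left-hand sides add up to the logit of $j$ minus the logit of $c$. Therefore

$$\ell(x,c)\le\log\big(1+e^{K'd}\,\Sigma_c(\lambda_c)\big),\qquad\text{where }\Sigma_c(t)=\sum_{j\ne c}e^{-t\|w_j-w_c\|^2/2}.\tag{4}$$

A Gaussian integral gives $\mathbb E\,\Sigma_c(t)=(C-1)(1+2t)^{-d/2}\le C(2t)^{-d/2}$. By Markov's inequality, except with probability $2\cdot2^{-d/2}$,

$$\frac1C\sum_c\Sigma_c(\lambda)\le e^{\Lambda_0}\qquad\text{and}\qquad\frac1C\sum_c\Sigma_c(\lambda')\le1 .$$

In case (b), all classes are in $\mathcal M$. By (4), the loss is at most

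$$e^{K'd+\Lambda_0}=\big(e^{K'}C^{1/d}/\sqrt d\big)^d,$$

which is eventually below $e^{-d}\le L$. In case (a), we apply Jensen's inequality to (4). By (3), the loss is at most

$$\Big(\theta+\frac1C\Big)\log\Big(1+\frac{e^{K'd+\Lambda_0}}\theta\Big)+\log\big(1+e^{K'd}\big)=(\theta+o(1))\Lambda_0 .$$

This is eventually below $L$, because $L\ge\sqrt F\,\Lambda_0$.

**Step 4: the distances.** Call a class *regular* if $|J_c|=m$ and $\|w_c\|\le2\sqrt d$. For large $d$, each class is irregular with probability at most $2\eta$. So, with probability at least $1-2\sqrt\eta$ over $A$, at most a fraction $\sqrt\eta$ of the classes are irregular. We work on this event.

Consider a triple whose classes $Y=c$ and $Y'=c'$ are regular and lie in $\mathcal M$, and in which $X_1\ne X_2$. Property (i) gives

$$D_{\rm intra}^2\ge R_c^2(2-4\eta)\ge2R_c^2-16\eta R^2 .\tag{5}$$

For all $i,j$, it also gives

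$$\|R_cu_i-R_{c'}u_j\|^2\le R_c^2+R_{c'}^2+16\eta R^2\le25R^2.$$

Since $\lambda\|w_c-w_{c'}\|\le4\eta R$, we conclude that

$$D_{\rm inter}^2\le R_c^2+R_{c'}^2+72\eta R^2 .\tag{6}$$

Both classes of a triple lie in $\mathcal M$ with probability $\theta^2+o(1)$. Requiring regularity and $X_1\ne X_2$ removes probability at most $2\sqrt\eta+\eta$.

If $\gamma>1$, the right-hand sides of (5) and (6) are both $(2+O(\sqrt\eta))R^2$. For small $\eta$, all the triples considered therefore fail, and

$$1-P_\gamma\ge\theta^2-3\sqrt\eta-o(1).$$

If $\gamma=1$, then (5) and (6) show that such a triple fails whenever $\pi_c-\pi_{c'}\ge44\sqrt\eta$. The values $h(w_c)$ are almost surely distinct, so the $\pi_c$ with $c\in\mathcal M$ are the distinct multiples of $1/|\mathcal M|$ in $(0,1]$. The condition thus holds for at least a fraction $\frac12-88\sqrt\eta$ of the ordered pairs of distinct classes in $\mathcal M$. Hence

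$$1-P_1\ge\theta^2/2-91\sqrt\eta-o(1).$$

Let $\eta\to0$, and in case (a) let $\theta$ increase to $\lim\sqrt F$. For $d\to\infty$, this proves $1-P^*(\gamma,L)\ge F-o(1)$ when $\gamma>1$, and $1-P^*(1,L)\ge F/2-o(1)$.

**Step 5: small rank.** It remains to treat case (a) with $d\log d=o(\log C)$, which includes bounded $d$. Here $\Lambda_0\sim\log C$. Use the construction of Step 2 with $\lambda=R=0$, so that Lemma 3 is not needed. The bound on the radius still holds, and (4) holds with $K'=0$.

Each class in $\mathcal M$ has loss at most $\log C$. By Markov's inequality, $\frac1C\sum_c\Sigma_c(\lambda')\le\log C$ with probability tending to one. The other classes then contribute at most $\log(1+\log C)$ to the loss. So the loss is at most $(\theta+o(1))\Lambda_0$, which is eventually below $L$.

All classes in $\mathcal M$ now sit at the origin. When $Y,Y'\in\mathcal M$, both distances vanish and the triple fails for every $\gamma\ge1$. Thus $1-P_\gamma\ge\theta^2-o(1)$. Letting $\theta$ increase to $\lim\sqrt F$ completes the proof of Theorem 4. ∎

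**Proof of Lemma 3**: Draw the $u_i$ independently from $\mathcal N(0,I_d/d)$. By Bernstein's inequality, each condition in (i) fails with probability at most $2e^{-c_0\eta^2d}$, for an absolute constant $c_0>0$. With $N=\lceil e^{c_0\eta^2d/3}\rceil$, property (i) holds with probability tending to one.

Fix $w$ with $0<\|w\|\le2\sqrt d$. The variables $\xi_i=\sqrt d\,\langle u_i,w\rangle/\|w\|$ are independent standard Gaussians. Let $\overline\Phi$ be their tail function, and choose $t$ with $N\overline\Phi(t)=32m$. For large $d$,

$$t\ge\sqrt{\log N}\ge\eta\sqrt{c_0d/3}.$$

By Chebyshev's inequality, fewer than $m$ of the $\xi_i$ exceed $t$ with probability at most $32m/(31m)^2\le\eta/8$. Put $y=\log(256m/\eta)/t$. Since $\overline\Phi(t+y)\le e^{-ty}\overline\Phi(t)$, some $\xi_i$ exceeds $t+y$ with probability at most $\eta/8$. Outside these two events, at least $m$ indices satisfy $\langle u_i,w\rangle\ge h(w)-2y$. Moreover, $2y\le K_\eta/\sqrt d$ for a suitable $K_\eta$.

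Now let $w$ be standard Gaussian. For large $d$, the joint probability over $w$ and the $u_i$ of having fewer than $m$ active indices is at most $\eta/2$. By Markov's inequality, (ii) holds with probability at least $1/2$ over the $u_i$. Hence some choice satisfies both (i) and (ii). ∎

### 6.6 Proof of Theorem 5

(a) We use the following standard fact [1, 2]. Given distinct $w_c$ and an absolutely continuous probability measure with compact support, there are biases for which every cell

$$\{x:\langle w_c,x\rangle+b_c\ge\langle w_j,x\rangle+b_j\ \text{ for all }j\}$$

has mass $1/C$. Apply it to the uniform measure on the unit ball, and label each point by its cell. Then multiply the features and biases by $R$.

The loss at each point is at most $\log C$. As $R\to\infty$, it tends to zero outside the null set of ties. By dominated convergence, the average loss is at most $L$ for large $R$.

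Each class is uniform on a set whose volume equals that of a ball of radius $RC^{-1/d}$. Conditioning on $X_1$ gives $\mathbb P(D_{\rm intra}\le tRC^{-1/d})\le t^d$. Hence

$$\mathbb ED_{\rm intra}\ge RC^{-1/d}\int_0^1(1-t^d)\,dt\ge\tfrac12RC^{-1/d}.$$

(b) By Kashin's theorem [12], there is an absolute constant $c_1>0$ such that, for $T\ge2d$, some $d$-dimensional subspace of $\mathbb R^T$ satisfies $\|y\|_1\ge c_1\sqrt T\,\|y\|_2$ for all its elements $y$. Let $e_1,\dots,e_T\in\mathbb R^d$ be the rows of a matrix whose columns are an orthonormal basis of this subspace. Then

$$\sum_t\|e_t\|^2=d\qquad\text{and}\qquad\sum_t|\langle e_t,x\rangle|\ge c_1\sqrt T\,\|x\|\quad\text{for all }x\in\mathbb R^d .\tag{7}$$

Index the classes by $s\in\{-1,1\}^T$ and put $w_s=\sum_ts_te_t$. Then $\mathbb E\|w_Y\|^2=d$. A small generic rotation of the subspace makes the $w_s$ distinct, at the cost of halving $c_1$.

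Centre the ball containing the features at the origin. Obtain $\widetilde Y$ from $Y$ by flipping one coordinate, chosen uniformly and independently. Let $\Delta=w_{\widetilde Y}-w_Y$. For $i=1,2$,

$$\langle\Delta,X_i\rangle+b_{\widetilde Y}-b_Y=\ell(X_i,Y)-\ell(X_i,\widetilde Y)\le\ell(X_1,Y)+\ell(X_2,Y).$$

Take the maximum over $i$ and then the expectation. Since $\widetilde Y$ is uniform, the biases cancel, leaving

$$\tfrac12\mathbb E\langle\Delta,X_1+X_2\rangle+\tfrac12\mathbb E|\langle\Delta,X_1-X_2\rangle|\le2L .$$

We have $\mathbb E[\Delta\mid Y,X_1,X_2]=-2w_Y/T$, so the first term is at least $-2R\sqrt d/T$. By (7), the second term is at least $c_1\mathbb ED_{\rm intra}/\sqrt T$. Rearranging proves part (b) with $K=2/c_1$, and completes the proof of Theorem 5. ∎
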